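\documentclass[10pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{indentfirst}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ea}{\mathbb{E}^{\alpha}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
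\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]

\begin{document}

\title{\bf Sharp Energy and Gain Bounds for Infinite Horizon Mean-Field Linear-Quadratic Problems with Stationary Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We study a homogeneous linear-quadratic (LQ, for short) control problem on an infinite horizon, with conditional mean-field terms and indefinite weights. Its bounded coefficients are driven by a stationary environment independent of the Brownian motion. For stabilizable systems driven by a finite Markov chain, Mei, Wang, Wei and Yong proved that open-loop solvability yields a bounded optimal feedback gain. We determine how much of this remains true for gains that are adapted to the environment and have locally square-integrable paths. Suppose the problem is open-loop solvable locally in the initial environment but has no optimal gain. Then the energy $\cE$ of any family of optimal controls at $2n$ test states satisfies $\liminf_{\lambda\to\infty}\lambda\PP(\cE\ges\lambda)>0$, with an explicit constant that a scalar example attains. Consequently, solvability for all $L^q$ initial states, for some $2\les q\les\infty$, yields a stationary optimal gain. This gain has a finite moment of order $\min\{2,q/(q-2)\}$. Scalar examples with two semi-Markov regimes show that this integrability cannot be improved.

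\medskip

\noindent{\bf Keywords:} Indefinite linear-quadratic control, conditional mean-field, stationary environment, semi-Markov switching, closed-loop solvability, lower bound.

\medskip

\noindent{\bf AMS Mathematics Subject Classification.} 93E20, 49N10, 60G10, 60K15.

\section{Introduction}

Stochastic linear-quadratic (LQ, for short) control has a long history; see Wonham \cite{W}. Chen--Li--Zhou \cite{CLZ} showed that the control weight need not be positive. For such indefinite problems one must distinguish the existence of optimal controls (open-loop solvability) from the existence of one linear feedback that is optimal for all initial states (closed-loop solvability). On a finite horizon the two notions differ; see \cite{SLY,WSY,WLX}. On an infinite horizon, Sun--Yong \cite{SY} proved that they coincide for stabilizable systems with constant coefficients. Wu--Li--Zhang \cite{WLZ} extended this to coefficients driven by a finite Markov chain. Mei--Wang--Wei--Yong \cite{MWWY}, building on \cite{MWY1,MWY2}, allowed conditional mean-field terms as well. See Ding--Wu--Xiong--Zhang \cite{DWXZ} for closed-loop solvability when the state jumps with the regime. These works use finitely many algebraic Riccati equations, and their optimal gains are bounded.

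For general random coefficients on a finite horizon, optimal feedbacks were constructed by Tang \cite{T} under the standard positivity conditions, and by Sun--Xiong--Yong \cite{SXY} under uniform convexity; see also L\"u--Wang--Zhang \cite{LWZ}. With a positive definite control weight, stationary coefficients were treated by Guatteri--Masiero \cite{GM} and non-Markovian switching by Confortola--Fuhrman--Guatteri--Tessitore \cite{CFGT}. Lin--Touzi \cite{LT} is a recent contribution on the ergodic problem. Here we ask how far the equivalence theorem of \cite{MWWY} can be carried, with no positivity condition, when the Markov chain is replaced by a general stationary process.

To be precise, let $\cM$ be a Polish space. We work on the product $(\Omega,\cF,\PP)$ of two canonical path spaces. The first carries a stationary c\`adl\`ag $\cM$-valued process $\{\alpha(t)\}_{t\in\R}$, called the {\it environment}. The second carries an independent two-sided scalar Brownian motion $W$ with $W(0)=0$. Let
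$$\cF_t^\alpha=\sigma\{\alpha(r):r\les t\},\qquad \cF_t^W=\sigma\{W(r)-W(r'):r,r'\les t\},\qquad \cF_t=\cF_t^\alpha\vee\cF_t^W,$$
all completed, and let $\FF^\alpha=\{\cF^\alpha_t\}$, $\FF=\{\cF_t\}$ and $\Ea_t=\E[\,\cdot\,|\cF_t^\alpha]$. As in \cite{MWY1}, a state or control process $\varphi$ is split into $\varphi_2(t)=\Ea_t[\varphi(t)]$ and $\varphi_1=\varphi-\varphi_2$. Initial states are split in the same way. Consider the state equation
\begin{equation}\label{state}
dX=\sum_{k=1}^2(A_kX_k+B_ku_k)dt+\sum_{k=1}^2(C_kX_k+D_ku_k)dW,\quad t\ges s,\qquad X(s)=x,
\end{equation}
with $X(t)\in\R^n$ and $u(t)\in\R^m$, and the cost functional
\begin{equation}\label{cost}
J(s,x;u)=\sum_{k=1}^2\E\int_s^\infty\big[\lan Q_kX_k,X_k\ran+2\lan S_kX_k,u_k\ran+\lan R_ku_k,u_k\ran\big]dt.
\end{equation}
All coefficients are evaluated at $\alpha(t)$. This is the homogeneous problem of \cite{MWWY}, where $A_1=A$, $A_2=A+\bar A$, and so on.

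\smallskip

\noindent{\bf Problem (MF-LQ).} Given $s\ges0$ and $x\in L^2_{\cF_s}(\Omega;\R^n)$, minimize \eqref{cost} over the controls for which the pair $(X,u)$ belongs to $L^2_\FF(s,\infty;\R^{n+m})$.

\smallskip

We assume that the coefficients are bounded, and we do not assume stabilizability. A feedback gain is $\FF^\alpha$-adapted with locally square-integrable paths. Our results are as follows; see Definition \ref{def} for the terminology.

First, we prove a lower bound. Suppose that the problem is locally open-loop solvable but has no optimal gain. Then, however the optimal controls are chosen, their energy $\cE$ satisfies
$$\liminf_{\lambda\to\infty}\lambda\,\PP(\cE\ges\lambda)\ges\rho/\beta^2>0.$$
Here $\beta$ bounds $B_1$ and $B_2$, and $\rho$ is the rate at which the averaged flow of optimal states becomes singular (Theorem \ref{lower}). In particular $\E\cE=\infty$. Hence the existence of optimal controls for $2n$ bounded initial states, at one initial time, already gives an optimal gain.

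Second, the bound is attained by a scalar problem with two regimes (Example \ref{ex1}). Closed-loop solvability can fail even when $\alpha$ is a function of a four-state Markov chain (Example \ref{ex2}). In both examples every deterministic initial state has an optimal control. Without mean-field terms, this property would imply closed-loop solvability (Corollary \ref{cor}).

Third, we find the exact integrability of the gain. If all initial states in $L^q$ have optimal controls, $2\les q\les\infty$, then some stationary optimal gain has a finite moment of order
\begin{equation}\label{pq}
p(q)=2\quad(2\les q\les4),\qquad p(q)=\frac q{q-2}\quad(4<q<\infty),\qquad p(\infty)=1
\end{equation}
(Theorem \ref{moment}). Conversely, every tail compatible with this moment is, up to a constant, a lower bound for the tail of the optimal gain in some scalar problem with two regimes (Theorem \ref{sharp}). These problems leave the Markov setting only through one non-exponential sojourn law.

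The idea of obtaining a feedback by inverting a matrix of optimal states comes from \cite{T,SXY}. We apply it to the least-norm optimal states, after averaging over $W$. Making this averaged matrix singular within time $h$ costs an energy of at least about $1/(\beta^2h)$. By stationarity, if the matrix becomes singular at all, it does so within time $h$ with probability at least of order $h$. The steering mechanism in Example \ref{ex1} is that of the finite horizon examples in \cite{SLY,WSY}. To our knowledge, the lower bound, the exponent \eqref{pq} and their sharpness are new.

Section \ref{sec:pre} constructs the averaged flow. Section \ref{sec:sol} contains the lower bound and the examples without feedback, and Section \ref{sec:int} treats the moments of the gain. Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We write $|\cdot|$ for the Frobenius norm, $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $e_1,\dots,e_n$ for the standard basis. The operator $\Ea=\E[\,\cdot\,|\cF_\infty^\alpha]$ integrates out $W$; it agrees with $\Ea_t$ on $\cF_t$-measurable variables. The measure-preserving shifts $\theta_s$ are given by
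$$\alpha(t)\circ\theta_s=\alpha(t+s),\qquad W(t)\circ\theta_s=W(t+s)-W(s).$$
An {\it exhaustion} is an increasing sequence $E_l\in\cF_0^\alpha$ with $\PP(E_l)\to1$. Put $\xi_1=\operatorname{sgn}W(-1)$ and $\xi_2=1$. The $2n$ bounded $\cF_0$-measurable vectors $\xi_ke_i$ are our {\it test states}. Throughout the paper we assume the following.

\medskip

\noindent{\bf (A).} The environment is stationary and independent of $W$. All coefficients in \eqref{state} and \eqref{cost} are bounded Borel functions on $\cM$, and $Q_k,R_k$ are symmetric. The constants $K\ges1$ and $\beta\in(0,K]$ bound the operator norms of $A_k$ and $B_k$, respectively.

\begin{definition}\label{def}
(1) We call $(s,x)$ {\it solvable} if Problem (MF-LQ) has an optimal pair at $(s,x)$. The problem is {\it $L^q$-solvable} if $(0,x)$ is solvable for every $x\in L^q_{\cF_0}(\Omega;\R^n)$.

(2) An {\it optimal family} is a collection of processes $z^{k,i}=(X^{k,i},u^{k,i})$, $k=1,2$, $1\les i\les n$, such that, for some exhaustion, ${\bf1}_{E_l}z^{k,i}$ is optimal at $(0,{\bf1}_{E_l}\xi_ke_i)$ for all $l,k,i$. Its {\it energy} is
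$$\cE=\sum_{k,i}\Ea\int_0^\infty|u^{k,i}(t)|^2dt.$$
The problem is {\it locally open-loop solvable} if it has an optimal family.

(3) A {\it gain} is a pair $(\Theta_1,\Theta_2)$ of $\FF^\alpha$-progressive $\R^{m\times n}$-valued processes with locally square-integrable paths. It is {\it optimal} if the feedback $u=\Theta_1X_1+\Theta_2X_2$ produces an optimal pair at every solvable $(s,x)$. It is {\it stationary} if $\Theta_k(t)=\Theta_k(0)\circ\theta_t$. A locally open-loop solvable problem is {\it closed-loop solvable} if it has an optimal gain.
\end{definition}

For a fixed path of $\alpha$, the closed-loop equation in (3) is linear with deterministic, locally square-integrable coefficients, so it has a unique solution. The open-loop solvability of \cite{MWWY} corresponds to $q=2$. The requirement weakens as $q$ increases, and local open-loop solvability is weaker still.

\subsection{Orthogonal decomposition of optimal pairs}

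Let $\cA_s(x)$ be the set of pairs $z=(X,u)\in L^2_\FF(s,\infty;\R^{n+m})$ that solve \eqref{state}. If nonempty, it is a translate of the closed subspace $\cA_s(0)$. The cost is a bounded quadratic form $J(z)$, with symmetric bilinear form $J(z,w)$. Thus $z\in\cA_s(x)$ is optimal if and only if
\begin{equation}\label{foc}
J(w)\ges0\quad\text{and}\quad J(z,w)=0\qquad\text{for all }w\in\cA_s(0).
\end{equation}
In that case $\cN_s=\{w\in\cA_s(0):J(w)=0\}$ is a closed subspace, and the optimal pairs form the set $z+\cN_s$. The optimal pair of least norm is the one orthogonal to $\cN_s$. We call it {\it minimal}. It depends linearly on $x$.

\begin{lemma}\label{min}
{\rm(i)} The restriction to $[t,\infty)$ of an optimal (minimal) pair at $(s,x)$ is optimal (minimal) at $(t,X(t))$.

{\rm(ii)} Let $T$ be a linear operator on pairs and on initial states that maps each $\cA_s(x)$ into $\cA_s(Tx)$. If $T$ is symmetric for both $J$ and the inner product, then it preserves optimality and minimality.

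{\rm(iii)} Multiplication by a bounded $\cF_s^\alpha$-measurable scalar preserves optimality and minimality. Among the optimal pairs at $(s,x)$, the minimal pair also minimizes $\Ea_s\int_s^\infty|z|^2dt$ almost surely.
\end{lemma}

\begin{proof}
Extension by zero embeds $\cA_t(0)$ in $\cA_s(0)$ and $\cN_t$ in $\cN_s$, which gives (i). In (ii), $J(Tz,w)=J(z,Tw)$ shows that optimality is preserved. In particular $T\cN_s\subset\cN_s$, so orthogonality to $\cN_s$ is preserved too. The first assertion of (iii) is a case of (ii). The second follows by multiplying by indicators.
\end{proof}

Let $\mathbb H$ be the filtration $\cF_t^\alpha\vee\sigma\{W(r):0\les r\les t\}$. For a process $Z$ on $[0,\infty)$, write $Z^s(t)=Z(t-s)\circ\theta_s$ for $t\ges s$.

\begin{proposition}\label{rep}
Let Problem {\rm(MF-LQ)} be locally open-loop solvable. There are $\mathbb H$-progressive $\R^{(n+m)\times n}$-valued processes $Z_k=\binom{\Psi_k}{U_k}$, $k=1,2$, such that $\{\xi_kZ_ke_i\}$ is an optimal family and the minimal pair at every solvable $(s,x)$ is
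\begin{equation}\label{zrep}
z=Z_1^sx_1+Z_2^sx_2.
\end{equation}
The matrices $\Phi_k(s)=\Ea_s\int_s^\infty(Z_k^s)^\top Z_k^s\,dt=\Phi_k(0)\circ\theta_s$ are almost surely finite, and
\begin{equation}\label{zen}
\Ea_s\int_s^\infty|z|^2dt=\sum_{k=1}^2\Ea_s\lan\Phi_k(s)x_k,x_k\ran.
\end{equation}
\end{proposition}

\begin{proof}
The shift $\theta_s$ carries the problem at time $0$ to the problem at time $s$, so we take $s=0$. Choose an orthonormal basis $\eta_0=1,\eta_1=\xi_1,\eta_2,\dots$ of $L^2_{\cF_0^W}(\Omega;\R)$. Integration over the past of $W$ gives expansions $x=\sum_j\eta_jx^j$ and $z=\sum_j\eta_jz^j$. Here $x^j$ is $\cF_0^\alpha$-measurable, $x^0=x_2$, and $z^j$ is $\mathbb H$-progressive.

Since $\Ea z=\Ea z^0$, a pair $z$ solves \eqref{state} if and only if each $\eta_jz^j$ solves it with initial state $\eta_jx^j$. Both $J(z)$ and the squared norm of $z$ are sums over $j$. For $j\ges1$, the equation and the cost of $z^j$ involve only the coefficients with index $1$, and do not depend on $j$. Hence Lemma \ref{min}(ii) applies to each projection $z\mapsto\eta_jz^j$, and to the interchange of $\eta_1$ and $\eta_j$ for $j\ges1$.

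By the projections, the minimal pair at ${\bf1}_{E_l}\xi_ke_i$ is $\xi_k$ times an $\mathbb H$-progressive process. By Lemma \ref{min}(iii) these pairs are consistent in $l$, so they have the form ${\bf1}_{E_l}\xi_kZ_ke_i$. This defines $Z_k$, and $\Phi_k(0)$ is integrable on each $E_l$.

Let $y$ be $\cF_0^\alpha$-measurable with $(0,\xi_ky)$ solvable. Multiplying by the indicator of $E_l\cap\{|y|\les l\}$ and using linearity, we see that its minimal pair is $\xi_kZ_ky$. For a general minimal pair, the projections and interchanges now give $z^0=Z_2x^0$ and $z^j=Z_1x^j$ for $j\ges1$. Summing yields \eqref{zrep}. Finally, $x$ and $(Z_1,Z_2)$ are conditionally independent given $\cF_0^\alpha$, and $\Ea_0x_1=0$. This gives \eqref{zen}.
\end{proof}

\subsection{Collapse time}

For an optimal family, let $\wh M_k$ and $\wh N_k$ be the matrices with columns $\Ea[\xi_kX^{k,i}]$ and $\Ea[\xi_ku^{k,i}]$. Multiplying \eqref{state} by $\xi_k$ and averaging, and using Jensen's inequality, we get
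\begin{equation}\label{ode}
\frac d{dt}\wh M_k=A_k\wh M_k+B_k\wh N_k,\quad \wh M_k(0)=I,\qquad\sum_{k=1}^2\int_0^\infty|\wh N_k|^2dt\les\cE.
\end{equation}
The {\it collapse time} of the family is
$$\wh\tau=\inf\{t\ges0:\det\wh M_1(t)\det\wh M_2(t)=0\}\in(0,\infty].$$
For the family of Proposition \ref{rep} we drop the hats. Thus $M_k=\Ea\Psi_k$, $N_k=\Ea U_k$, and the collapse time is $\tau$.

\begin{lemma}\label{flow}
Let Problem {\rm(MF-LQ)} be locally open-loop solvable.

{\rm(i)} For each $s\ges0$, almost surely,
\begin{equation}\label{coc}
M_k(t)=M_k^s(t)M_k(s)\ \text{ for all }t\ges s,\qquad N_k(t)=N_k^s(t)M_k(s)\ \text{ for a.e. }t\ges s.
\end{equation}
In particular, $\tau=s+\tau\circ\theta_s$ on $\{\tau>s\}$.

{\rm(ii)} The {\rm collapse rate} $\rho=\lim_{h\downarrow0}\PP(\tau\les h)/h$ exists in $[0,\infty]$. It is zero if and only if $\tau=\infty$ almost surely.

{\rm(iii)} For every optimal family and every $h>0$,
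\begin{equation}\label{steer}
\sum_{k=1}^2\int_0^h|\wh N_k|^2dt\ges\frac{e^{-2Kh}}{\beta^2h}\qquad\text{on }\{\wh\tau\les h\}.
\end{equation}
\end{lemma}

\begin{proof}
(i) Restrict the minimal pairs ${\bf1}_{E_l}\xi_kZ_ke_i$ to $[s,\infty)$. Lemma \ref{min}(i) and \eqref{zrep} give
$$Z_1=Z_1^s\Psi_1(s),\qquad Z_2=Z_1^s[\Psi_2(s)-M_2(s)]+Z_2^sM_2(s).$$
Given $\alpha$, the processes $Z_k^s$ are independent of $\cF_s^W$. Applying $\Ea$ proves \eqref{coc}.

(ii) By (i) and stationarity, $\PP(\tau\les T)\les\lceil T/h\rceil\PP(\tau\les h)$. Hence $\liminf_{h\downarrow0}\PP(\tau\les h)/h\ges\PP(\tau\les T)/T$ for every $T>0$. So the limit exists and equals $\sup_{T>0}\PP(\tau\les T)/T$.

(iii) Suppose $\wh M_k(t)y=0$ with $|y|=1$ and $t\les h$. Let $\dot\Gamma=A_k\Gamma$ and $\Gamma(0)=I$. By \eqref{ode}, $y=-\int_0^t\Gamma^{-1}B_k\wh N_ky\,dr$. Therefore $1\les\beta e^{Kh}\int_0^h|\wh N_k|dr$, and the Cauchy--Schwarz inequality finishes the proof.
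\end{proof}

\subsection{Two-state environments}\label{sec:two}

All our examples use the following environment. Let $F$ be a law on $(0,\infty)$ with finite mean $\mu$ and survival function $\bar F$. The process $\alpha_F$ is the stationary alternating renewal process on $\{1,2\}$ whose sojourns have law $F$ in regime $1$ and are exponential with mean one in regime $2$. Write $\chi_\iota(t)={\bf1}_{\{\alpha(t)=\iota\}}$, and let $a(t)$ be the {\it age}, that is, the time since the last switch. Then
\begin{equation}\label{age}
\PP\big(\alpha(t)=1,\ a(t)\in da\big)=(1+\mu)^{-1}\bar F(a)\,da.
\end{equation}
Given $\cF_t^\alpha$, a sojourn in regime $1$ of age $a$ lasts more than $s$ further units with probability $\bar F(a+s)/\bar F(a)$.

Let $\sigma_1<\sigma_2<\cdots$ be the positive times at which regime $1$ is entered. Given $\cF_0^\alpha$, the time $\sigma_j$ dominates a sum of $j$ independent unit exponentials. Therefore
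\begin{equation}\label{sig}
\Ea_0\sum_{j\ges1}e^{-\sigma_j}\les1.
\end{equation}
Next, let $\kappa>0$, $\zeta\in L^2_\FF$, and $dy=-\frac\kappa2y\,dt+\zeta\,dW$ with $y(0)\in L^2_{\cF_0}$. For a symmetric matrix $H$, It\^o's isometry (with $\alpha$ fixed) and Fubini's theorem give
\begin{equation}\label{iso}
\begin{aligned}
&\E\int_0^\infty\chi_\iota\lan Hy,y\ran dt=\E\big[r_{\iota,\kappa}(0)\lan Hy(0),y(0)\ran\big]+\E\int_0^\infty r_{\iota,\kappa}\lan H\zeta,\zeta\ran dt,\\
&\text{where}\quad r_{\iota,\kappa}(t)=\Ea_t\int_t^\infty e^{-\kappa(s-t)}\chi_\iota(s)\,ds.
\end{aligned}
\end{equation}
So coefficients that depend only on the regime can produce effective weights that depend on the age. In the examples, $J_*(x)$ denotes a finite quantity that does not depend on the control.

\section{Solvability}\label{sec:sol}

In this section we prove the lower bound and show that it is attained. We first show that no choice of optimal controls can postpone the collapse beyond $\tau$. Put $\phi(s)=\tr\Phi_1(s)+\tr\Phi_2(s)$.

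\begin{proposition}\label{latest}
Under {\bf(A)}, every optimal family satisfies $\wh\tau\les\tau$ almost surely.
\end{proposition}

\begin{proof}
We first claim that
\begin{equation}\label{blow}
\sup\{\phi(s):s\in\mathbb Q\cap[0,\tau)\}=\infty\qquad\text{a.s. on }\{\tau<\infty\}.
\end{equation}
Fix an integer $L\ges1$. By \eqref{steer},
$$\PP\big(\phi(0)\les L,\ \tau\les h\big)\les\beta^2he^{2Kh}\,\E\Big[{\bf1}_{\{\phi(0)\les L\}}\sum_k\int_0^h|N_k|^2dt\Big]=o(h).$$
The last step is dominated convergence, since the same expectation with $\int_0^\infty$ is at most $L$.

Let $\Omega_L$ be the event that both $\tau$ and the supremum in \eqref{blow} are at most $L$. On $\Omega_L$, for each integer $j\ges1$, the last point $i/j<\tau$ satisfies $0\les i<jL$, $\phi(i/j)\les L$ and $\tau\circ\theta_{i/j}\les1/j$. By stationarity,
$$\PP(\Omega_L)\les jL\,\PP\big(\phi(0)\les L,\ \tau\les1/j\big)\to0\qquad\text{as }j\to\infty.$$
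This proves \eqref{blow}.

Now take any optimal family, and fix $k$, $i$ and a rational $s\ges0$. Write $X=X^{k,i}$, so that $\wh M_k(s)e_i=\Ea[\xi_kX_k(s)]$. On each $E_l$, Lemma \ref{min}(i),(iii), \eqref{zen} and Jensen's inequality give
$$\Ea_s\int_0^\infty|z^{k,i}|^2dt\ges\Ea_s\lan\Phi_k(s)X_k(s),X_k(s)\ran\ges\lan\Phi_k(s)\wh M_k(s)e_i,\wh M_k(s)e_i\ran.$$
The left side, multiplied by ${\bf1}_{E_l}$, is a nonnegative martingale in $s$. It is therefore almost surely bounded over the rationals, and so is $\sum_k\tr(\wh M_k^\top\Phi_k\wh M_k)(s)$. On $\{\tau<\wh\tau\}$, the inverses $\wh M_k^{-1}$ are bounded on $[0,\tau]$, so $\phi$ is bounded on $\mathbb Q\cap[0,\tau)$. By \eqref{blow}, this event is null.
\end{proof}

\begin{proposition}\label{feed}
Let {\bf(A)} hold and let Problem {\rm(MF-LQ)} be locally open-loop solvable. It is closed-loop solvable if and only if $\tau=\infty$ almost surely. In that case $\Theta_k=N_kM_k^{-1}$, $k=1,2$, is an optimal gain, and it agrees $dt\otimes d\PP$-a.e. with a stationary gain.
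\end{proposition}

\begin{proof}
An optimal gain $(\Theta_1,\Theta_2)$, applied to the test states, produces an optimal family with $\wh N_k=\Theta_k\wh M_k$. By \eqref{ode} and Liouville's formula, $\wh\tau=\infty$. Proposition \ref{latest} gives $\tau=\infty$.

Conversely, let $\tau=\infty$ almost surely. Then $M_k^{-1}$ is continuous, so $\Theta_k=N_kM_k^{-1}$ defines a gain. By \eqref{coc}, for each $s\ges0$,
\begin{equation}\label{NM}
N_k^s(t)=\Theta_k(t)M_k^s(t)\qquad\text{for a.e. }t\ges s,\text{ a.s.}
\end{equation}
Let $(X,u)$ be the minimal pair at a solvable $(s_0,x)$. For rational $s>s_0$, put $\mathcal G_s=\cF_s^W\vee\cF_\infty^\alpha$. Lemma \ref{min}(i) and \eqref{zrep} give, for a.e. $t>s$,
$$\E[X_k(t)|\mathcal G_s]=M_k^s(t)X_k(s),\qquad\E[u(t)|\mathcal G_s]=\sum_kN_k^s(t)X_k(s).$$
Set $v=u-\Theta_1X_1-\Theta_2X_2$. For a.e. $t$, the variable $v(t)$ is square-integrable given $\alpha$. By \eqref{NM}, $\E[v(t)|\mathcal G_s]=0$ for all rational $s\in(s_0,t)$. Let $s\uparrow t$. Since the Brownian filtration is left-continuous, martingale convergence gives $v(t)=0$. Thus the feedback produces the minimal pair, and the gain is optimal.

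Finally, \eqref{NM} says that $\Theta_k(t)=\Theta_k(t-s)\circ\theta_s$ almost everywhere, for each $s$. By Fubini's theorem, the $\cF_0^\alpha$-measurable variables $V(t)=\Theta_k(t)\circ\theta_{-t}$ satisfy $V(t)=V(t')$ for a.e. $(t,t',\omega)$. For a suitable fixed $t'$ we get $\Theta_k(t)=V(t')\circ\theta_t$ almost everywhere.
\end{proof}

The following is our first main result.

\begin{theorem}\label{lower}
Let {\bf(A)} hold and let Problem {\rm(MF-LQ)} be locally open-loop solvable.

{\rm(i)} The problem is closed-loop solvable if and only if $\rho=0$.

{\rm(ii)} The energy of every optimal family satisfies
\begin{equation}\label{LB}
\liminf_{\lambda\to\infty}\lambda\,\PP(\cE\ges\lambda)\ges\frac\rho{\beta^2}.
\end{equation}
\end{theorem}

\begin{proof}
Part (i) combines Proposition \ref{feed} and Lemma \ref{flow}(ii). For (ii), define $h=h(\lambda)$ by $\lambda=e^{-2Kh}/(\beta^2h)$, so that $h\downarrow0$ as $\lambda\to\infty$. Proposition \ref{latest}, \eqref{steer} and \eqref{ode} give, up to null sets,
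$$\{\tau\les h\}\subset\{\wh\tau\les h\}\subset\{\cE\ges\lambda\}.$$
Hence $\lambda\PP(\cE\ges\lambda)\ges\beta^{-2}e^{-2Kh}\PP(\tau\les h)/h$, and the right side tends to $\rho/\beta^2$.
\end{proof}

\begin{corollary}\label{cor}
Let {\bf(A)} hold. If the $2n$ test states are solvable at time $0$, then Problem {\rm(MF-LQ)} has a stationary optimal gain. If there are no mean-field terms, that is, if the coefficients do not depend on $k$, then it suffices that $e_1,\dots,e_n$ be solvable at time $0$.
\end{corollary}

\begin{proof}
The hypothesis gives an optimal family with $\E\cE<\infty$. Then $\lambda\PP(\cE\ges\lambda)\to0$, so $\rho=0$. Without mean-field terms, Lemma \ref{min}(ii) also applies to the interchange of $\eta_0$ and $\eta_1$ in the proof of Proposition \ref{rep}. So $\xi_1e_i$ is solvable whenever $e_i$ is.
\end{proof}

We now show that neither the order nor the constant in \eqref{LB} can be improved.

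\begin{example}\label{ex1}
Let $\alpha=\alpha_F$, where every sojourn in regime $1$ has length one. With $n=m=1$, consider
$$dX_1=(\chi_1u_1-\chi_2X_1)dt+\chi_2X_2\,dW,\qquad dX_2=-X_2\,dt,\qquad J=\E\int_0^\infty\chi_2X_1^2\,dt.$$
Here $\beta=1$. Let $\gamma_1<\gamma_2<\cdots$ be the positive times at which regime $2$ is entered. The control has no effect in that regime. Conditioning on $\alpha$, we obtain
$$J=J_*(x)+\E\sum_jc_jX_1(\gamma_j)^2,$$
where $c_j>0$ is the integral of $e^{-2(t-\gamma_j)}$ over the visit that starts at $\gamma_j$.

Take $u_2=0$, and $u_1=0$ in regime $2$. On each maximal interval $[s,\gamma_j)\subset[0,\infty)$ spent in regime $1$, take the constant control $u_1=-X_1(s)/(\gamma_j-s)$. This control is adapted and gives $X_1(\gamma_j)=0$ for all $j$. In regime $1$ we have $X_1u_1=-X_1^2/(\gamma_j-t)\les-X_1^2$. Hence
\begin{equation}\label{decay}
\Ea X_1(t)^2\les e^{-2t}\big(\Ea x_1^2+tx_2^2\big)\les e^{-t}\,\Ea x^2.
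\end{equation}
The visit starting at $\sigma_j\ges j-1$ uses energy $\Ea X_1(\sigma_j)^2$. Therefore
$$0\les\Ea\int_0^\infty u^2dt-\frac{\chi_1(0)}{\gamma_1}\,\Ea x_1^2\les2\,\Ea x^2.$$
So the pair is square-integrable, and thus optimal, whenever $\E[\chi_1(0)x_1^2/\gamma_1]<\infty$. This covers every deterministic $x$. Since $\gamma_1=1-a(0)$ on $\{\alpha(0)=1\}$, it also gives an optimal family, for the exhaustion $E_l=\{\alpha(0)=2\}\cup\{a(0)\les1-1/l\}$. This family has
$$\wh\tau=\gamma_1,\qquad 0\les\cE-\chi_1(0)/\gamma_1\les4.$$

Every optimal pair at these initial states has $X_1(\gamma_1)=0$, so $\tau\les\gamma_1$. Proposition \ref{latest} gives $\tau=\gamma_1$. By \eqref{age}, $\PP(\gamma_1\les h)=\PP(\alpha(0)=1,\gamma_1\les h)=h/2$ for $h<1$. Consequently
$$\lim_{\lambda\to\infty}\lambda\,\PP(\cE\ges\lambda)=\frac12=\frac\rho{\beta^2}.$$
The problem is not closed-loop solvable, although $\E\cE^p<\infty$ for every $p<1$.

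In fact no gain is optimal even at a single deterministic $x\ne0$. Under a feedback, $V=\Ea X_1^2$ solves $\dot V=2(\chi_1\Theta_1-\chi_2)V+\chi_2x^2e^{-2t}$, and so $V(\gamma_2)>0$.
\end{example}

In Example \ref{ex1} the end of a visit to regime $1$ is known in advance. The next example shows that this is not needed for closed-loop solvability to fail.

\begin{example}\label{ex2}
Let $F$ be the law of a sum of three independent unit exponentials. Then $\alpha_F$ is obtained from the cyclic Markov chain on four states, with unit rates, by merging three states into regime $1$. We have $\bar F(a)=e^{-a}\pi(a)$ with $\pi(a)=1+a+a^2/2$. At age $a$, the three hidden states have conditional probabilities $(1,a,a^2/2)/\pi(a)$. So in regime $1$,
$$r_{2,\kappa}=c_\kappa\,\frac{1+(1+\kappa)a+(1+\kappa)^2a^2/2}{\pi(a)}$$
for a constant $c_\kappa>0$. By Vandermonde's determinant, $1$, $r_{2,1}$ and $r_{2,2}$ span the quotients by $\pi$ of all polynomials of degree at most two. Choose constant symmetric $2\times2$ matrices $H_0,H_1,H_2$ such that, in regime $1$,
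$$H_0+r_{2,1}H_1+r_{2,2}H_2=\frac1{\pi(a)}\begin{pmatrix}1&1-a\\1-a&(1-a)^2\end{pmatrix}.$$
Let $X=(v,y^1,y^2)\in\R\times\R^2\times\R^2$, $m=1$ and $\zeta=(v_1,u_1)^\top$. Consider
\begin{align*}
&dX_2=-X_2\,dt,\qquad dv_1=(\chi_1u_1-\chi_2v_1)dt+\chi_2v_2\,dW,\qquad dy_1^\kappa=-\tfrac\kappa2y_1^\kappa\,dt+\chi_1\zeta\,dW\quad(\kappa=1,2),\\
&J=\E\int_0^\infty\Big[\chi_1\lan H_0\zeta,\zeta\ran+\chi_2\sum_{\kappa=1}^2\lan H_\kappa y_1^\kappa,y_1^\kappa\ran\Big]dt.
\end{align*}
By \eqref{iso},
$$J=J_*(x)+\E\int_0^\infty\frac{\chi_1}{\pi(a)}\big[v_1+(1-a)u_1\big]^2dt.$$

The following control makes the last integrand vanish. On a maximal interval of $[0,\infty)$ spent in regime $1$ and starting at time $s$, use the constant $u_1=-v_1(s)/(1-a(s))$. Switch to $u_1=0$ if the age passes through $1$. Take $u_2=0$, and $u_1=0$ in regime $2$.

On an initial visit to regime $1$, we have $|u_1|\les|v_1(0)|/|1-a(0)|$, and the remaining sojourn has bounded conditional moments of every order. After that visit, the estimates \eqref{decay} and \eqref{sig} apply to $v_1$, restarted at its end. Thus $\zeta$, and with it the whole pair, is square-integrable when $x$ is deterministic. The same holds when $x$ is bounded and vanishes outside $\{\alpha(0)=2\}\cup\{|a(0)-1|\ges1/l\}$. So every deterministic state is solvable, and the problem is locally open-loop solvable.

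Every optimal pair at these states satisfies $u_1=-v_1/(1-a)$ a.e. in regime $1$. Since $u_1$ is square-integrable and $v_1$ is continuous, $v_1$ vanishes whenever a visit to regime $1$ reaches age $1$. At that time the first row of $M_1$ is zero. Hence $\tau<\infty$ almost surely, and the problem is not closed-loop solvable.
\end{example}

\begin{remark}
Corollary \ref{cor} fails without stationarity. In Example \ref{ex1}, let $\alpha$ be a deterministic path that switches at the integers. The same computation shows that every $(s,x)$ is solvable and that no gain is optimal.
\end{remark}

\section{Integrability}\label{sec:int}

In this section we determine how large an optimal gain can be forced to be. The upper bound rests on an inequality for scalar stationary processes.

\begin{lemma}\label{hardy}
Let $g(t)=g(0)\circ\theta_t\ges1$, $t\in\R$, have locally integrable paths, with $g(0)$ being $\cF_0^\alpha$-measurable. Put
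$$\psi=\Ea_0\int_0^\infty g(t)^2e^{-2\int_0^tg}\,dt.$$
Then $\|g(0)\|_p\les2\|\psi\|_p$ for $1\les p\les2$.
\end{lemma}

\begin{proof}
It suffices to treat $p<2$ and then let $p\uparrow2$. For an integer $j\ges1$, set $g_j=g\wedge j$ and $w=g_j^{p-1}\les g$. The process
$$L(t)=2\int_{-\infty}^tw(s)e^{-2\int_s^tg}\,ds\in(0,1]$$
is stationary and satisfies $\dot L=2(w-gL)$. By Tonelli's theorem and stationarity, for $i=1,2$,
$$\E[g(0)^iL(0)]=2\,\E\Big[w(0)\int_0^\infty g(t)^ie^{-2\int_0^tg}\,dt\Big].$$
Suppressing the time $0$, we obtain
\begin{equation}\label{mt}
\E[gL]=\E w<\infty,\qquad\E[g^2L]=2\,\E[w\psi].
\end{equation}

Let $f(y)=\min\{j,y^{-1/(2-p)}\}$. We claim that
\begin{equation}\label{sign}
\big(g_j-f(L)\big)(w-gL)\les0.
\end{equation}
Indeed, if $g_j>f(L)$, then $g_j^{2-p}L>1$, so $gL\ges g_jL>w$. If $g_j<f(L)$, then $g=g_j$ and $g^{2-p}L<1$, so $gL<w$.

The bounded stationary process $\int_0^{L(t)}f(y)dy$ has derivative $2f(L)(w-gL)$, which is integrable by \eqref{mt}. Hence $\E[f(L)(w-gL)]=0$. Taking expectations in \eqref{sign} gives
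$$\E g_j^p=\E[g_jw]\les\E[g_jgL]\les\E[g^2L]=2\,\E[g_j^{p-1}\psi].$$
H\"older's inequality yields $\|g_j\|_p\les2\|\psi\|_p$. Let $j\to\infty$.
\end{proof}

\begin{theorem}\label{moment}
Let {\bf(A)} hold and let Problem {\rm(MF-LQ)} be $L^q$-solvable for some $2\les q\les\infty$. Then it has a stationary optimal gain such that, with $p=p(q)$ as in \eqref{pq},
$$\big\|1+|\Theta_k(0)|\big\|_p\les4K\|\phi(0)\|_p<\infty,\qquad k=1,2.$$
\end{theorem}

\begin{proof}
By Corollary \ref{cor}, we may take the stationary gain of Proposition \ref{feed}. For every scalar $y\in L^q_{\cF_0^\alpha}$ the states $y\xi_ke_i$ are solvable, so \eqref{zen} gives $\E[y^2\phi(0)]<\infty$. By the converse of H\"older's inequality, $\phi(0)$ lies in the Lebesgue space whose exponent is conjugate to $q/2$. In particular $\phi(0)\in L^p$.

Fix $k$ and put $g=K(1+|\Theta_k|)$, extended to $\R$ by stationarity. Since $\dot M_k=(A_k+B_k\Theta_k)M_k$, the least singular value of $M_k(t)$ is at least $e^{-\int_0^tg}$. Therefore
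$$\Ea|Z_k(t)|^2\ges|M_k(t)|^2+|\Theta_k(t)M_k(t)|^2\ges\frac{g(t)^2}{2K^2}\,e^{-2\int_0^tg}.$$
Thus $\psi\les2K^2\phi(0)$, and Lemma \ref{hardy} gives the estimate.
\end{proof}

Our second main result shows that Theorem \ref{moment} is sharp for every $q$, even among integrability conditions finer than powers. We use two fixed scalar problems in the environment $\alpha_F$ of Section \ref{sec:two}. For $2\les q\les4$, consider
\begin{equation}\label{Pshort}
\begin{cases}
dX_1=-\frac12X_1\,dt+u_2\,dW,\qquad dX_2=-X_2\,dt,\\[1mm]
\displaystyle J=\E\int_0^\infty\big[u_1^2+\chi_1(5X_1^2-2u_2^2+8X_2u_2)\big]dt.
\end{cases}
\end{equation}
For $4<q\les\infty$, consider
\begin{equation}\label{Plong}
\begin{cases}
dX_1=-\frac12X_1\,dt+u_2\,dW,\qquad dX_2=(-X_2+\chi_1u_2)dt,\\[1mm]
\displaystyle J=\E\int_0^\infty\big[u_1^2+\chi_2X_1^2+X_2^2\big]dt.
\end{cases}
\end{equation}
Large gains will occur at small ages in \eqref{Pshort} and at large ages in \eqref{Plong}.

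\begin{theorem}\label{sharp}
Let $2\les q\les\infty$, and let $Y\ges0$ be any random variable with $\E Y^{p(q)}<\infty$. There are a sojourn law $F$ of finite mean and a constant $\delta>0$ with the following property. In the environment $\alpha_F$, problem \eqref{Pshort} (if $q\les4$) or \eqref{Plong} (if $q>4$) has a unique optimal control for every $x\in L^q_{\cF_0}$, and every optimal gain satisfies
$$\PP\big(|\Theta_2(t)|>\lambda\big)\ges\delta\,\PP(Y>\lambda)\qquad\text{for a.e. }t\ges0\text{ and all }\lambda\ges1.$$
\end{theorem}

\begin{proof}
In each case we show that the unique optimal control is
\begin{equation}\label{uG}
u_1=0,\qquad u_2=-\chi_1G(a)X_2
\end{equation}
for a suitable function $G>0$. For $x=1$ the optimal $X_2$ never vanishes. Hence every optimal gain has $|\Theta_2|=\chi_1G(a)$ almost everywhere, and its tail can be read from \eqref{age}.

\smallskip

{\it Case 1: $2\les q\les4$.} Let $Y^*$ be the nonincreasing right-continuous rearrangement of $Y$ on $(0,1)$, extended by zero to $[1,\infty)$. For $a>0$, define
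$$G(a)=4+a^{-1/4}+Y^*(a),\qquad\nu(a)=\frac14+\frac1{G(a)},\qquad\bar F(a)=\frac1{4\nu(a)}\exp\Big(a-\int_0^a\frac{ds}{\nu(s)}\Big).$$
The function $\nu$ is nondecreasing and right-continuous, with $\nu(0+)=\frac14$ and $\nu\les\frac12$. So $\bar F$ is a survival function with $\frac12e^{-3a}\les\bar F(a)\les e^{-a}$, and $\mu\les1$. Direct integration gives
$$\int_0^\infty e^{-s}\frac{\bar F(a+s)}{\bar F(a)}\,ds=\nu(a).$$
Thus, at age $a$, the expected discounted remaining sojourn is $\nu(a)$, and the expected discount factor at its end is $1-\nu(a)$.

It follows that $r_{1,1}$ is a constant $c$ in regime $2$ and equals $\nu(a)+(1-\nu(a))c$ in regime $1$. Conditioning on the exit from regime $2$ gives $c=\frac12(\frac14+\frac34c)$, that is, $c=\frac15$. Hence $5r_{1,1}=\chi_2+\chi_1(2+4/G(a))$, and \eqref{iso} yields
$$J=J_*(x)+\E\int_0^\infty\Big[u_1^2+\chi_2u_2^2+\chi_1\Big(\frac4{G(a)}u_2^2+8X_2u_2\Big)\Big]dt.$$
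The process $X_2=e^{-t}x_2$ does not depend on the control, so \eqref{uG} is the unique pointwise minimizer of the integrand. It is square-integrable for every $x\in L^2_{\cF_0}$. Indeed, the monotonicity of $G$ and \eqref{sig} give
$$\Ea_0\int_0^\infty\chi_1G(a(t))^2e^{-2t}dt\les2\int_0^\infty G(a)^2e^{-2a}da<\infty.$$
Then $X_1$ is square-integrable too. Finally, by \eqref{age},
$$\PP\big(\chi_1G(a)>\lambda\big)\ges\frac12\int_0^1{\bf1}_{\{Y^*(a)>\lambda\}}\bar F(a)\,da\ges\frac{e^{-3}}4\,\PP(Y>\lambda).$$

\smallskip

{\it Case 2: $4<q\les\infty$.} Now $p=p(q)\in[1,2)$ and $1/p+2/q=1$. We may assume $Y\ges1$. Define
$$\bar F(a)=(1+a)^{-1}\,\E\min\{1,Y^4(1+a)^{-2}\}.$$
Splitting the integral at $1+a=Y^2$, we get
\begin{equation}\label{agemom}
\int_0^\infty(1+a)^{p/2}\bar F(a)\,da\les3\,\E Y^p<\infty.
\end{equation}
In particular $\mu<\infty$. Write $b=b(a)=(1+a)^{-1/2}$. The function $(1+a)\bar F$ is nonincreasing and $(1+a)^3\bar F$ is nondecreasing. So $F$ has a hazard rate $h=-\bar F'/\bar F$ with $b^2\les h\les3b^2$.

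By \eqref{iso}, with $r=r_{2,1}$,
$$J=J_*(x)+\E\int_0^\infty\big[u_1^2+X_2^2+ru_2^2\big]dt.$$
In regime $2$, $r$ is a constant $r_0\in[\frac12,1]$. In regime $1$ it is a function of the age,
$$r(a)=r_0\int_0^\infty e^{-s}h(a+s)\frac{\bar F(a+s)}{\bar F(a)}\,ds,\qquad\text{and}\qquad\frac{b^2}{64}\les r(a)\les3b^2.$$
For the lower bound we kept only $s\in[0,1]$, where $h(a+s)\ges b^2/2$ and $\bar F(a+s)\ges\bar F(a)/8$.

We next solve the Riccati system
\begin{equation}\label{ric}
P'=f_c(a,P):=\frac{P^2}{r(a)}+(2+h)P-1-hc\quad(a\ges0),\qquad3c=1+P(0).
\end{equation}
Fix $c\in[0,\frac12]$. Then
$$f_c(a,b/16)\les-\tfrac7{16}\les(b/16)',\qquad f_c(a,3b)\ges\tfrac12\ges(3b)',\qquad f_c(a,\tfrac12)\ges0.$$
Solve the differential equation backward from $P(T)=b(T)/16$. By comparison, the solution exists on $[0,T]$, satisfies
\begin{equation}\label{bar}
b/16\les P\les\min\{3b,\tfrac12\},
\end{equation}
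and is nondecreasing in both $T$ and $c$. Its limit $P^c$ as $T\to\infty$ solves the equation on $[0,\infty)$ and obeys \eqref{bar}. The map $c\mapsto(1+P^c(0))/3$ is nondecreasing from $[0,\frac12]$ to itself, so it has a fixed point. This solves \eqref{ric}. With $G=P/r$ we have
\begin{equation}\label{Gb}
\tfrac1{48}\sqrt{1+a}\les G(a)\les192\sqrt{1+a}.
\end{equation}

Let $\cP(t)=\chi_1P(a(t))+\chi_2c$. The switching rates are bounded, and so is $P^2/r$. By \eqref{ric} and Dynkin's formula for the process $(\alpha,a)$,
$$\cP(t)-\int_0^t\big(\chi_1\cP^2/r+2\cP-1\big)ds$$
is an $\FF^\alpha$-martingale. Apply the product rule to $\cP X_2^2$ on $[0,T]$, and let $T\to\infty$ along a sequence with $\E X_2(T)^2\to0$. For every square-integrable pair we obtain
$$J=J_*(x)+\E[\cP(0)x_2^2]+\E\int_0^\infty\big[u_1^2+r\big(u_2+\chi_1G(a)X_2\big)^2\big]dt.$$
Since $r>0$, the control \eqref{uG} is the unique optimal one as soon as it is square-integrable.

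Under \eqref{uG}, $|X_2(t)|\les e^{-t}|x_2|$. Suppose that at time $s$ the environment is in regime $1$ with age $a_0$. By \eqref{Gb}, $G(a)e^{-2(a-a_0)}\les192\sqrt{1+a_0}$ for $a\ges a_0$. So the rest of this visit contributes to $\int u_2^2dt$ at most
$$X_2(s)^2\int_{a_0}^\infty G(a)^2e^{-2(a-a_0)-2\int_{a_0}^aG}\,da\les96\sqrt{1+a_0}\,X_2(s)^2.$$
Summing over the visits and using \eqref{sig},
$$\E\int_0^\infty u_2^2\,dt\les96\,\E\Big[\Big(1+\chi_1(0)\sqrt{1+a(0)}\Big)x_2^2\Big].$$
This is finite for $x\in L^q_{\cF_0}$, by H\"older's inequality, \eqref{age} and \eqref{agemom}.

Finally, let $\lambda\ges1$ and $\ell=(48\lambda)^2$. For $\ell<1+a\les2\ell$ we have $G(a)>\lambda$ and $\bar F(a)\ges\lambda^4(2\ell)^{-3}\PP(Y>\lambda)$. By \eqref{age},
$$\PP\big(\chi_1G(a)>\lambda\big)\ges\frac{\PP(Y>\lambda)}{8\cdot48^4\,(1+\mu)}.$$
This finishes the proof.
\end{proof}

\begin{remark}
Choose $Y$ in $L^{p(q)}$ and in no $L^{p'}$ with $p'>p(q)$. Then every optimal gain has infinite moments of all orders above $p(q)$, at almost every time. For $q=2$, problem \eqref{Pshort} is stable without control and is solvable for all square-integrable initial states, as required in \cite[Theorem 4.1]{MWWY}. So once a single sojourn law may be non-exponential, the boundedness of the gain in that theorem must be weakened to a finite second moment.
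\end{remark}

\section{Concluding Remarks}\label{sec:con}

We have studied homogeneous mean-field LQ problems with bounded coefficients in a stationary environment independent of the Brownian motion. A locally open-loop solvable problem can lack an optimal gain only if the energy of its optimal controls has a tail of order at least $1/\lambda$, and the constant in this bound is attained. Under $L^q$-solvability an optimal gain exists, and its guaranteed moment is exactly of order $p(q)$, with a change of behavior at $q=4$.

We have not extended the Riccati characterization of \cite{MWWY}. Its nonhomogeneous terms and its Markov chains with transient states also lie outside our setting. The independence of $\alpha$ and $W$ is used to average out the diffusion in \eqref{ode} and \eqref{coc}. It would be interesting to know what replaces \eqref{LB} when the environment is driven by $W$.

\end{document}
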